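# One Round per Mistake: The Interaction Cost of Imitation Learning with Unobserved Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** A student that cannot see its expert's context must sometimes disagree with the expert, and it then reaches histories that no demonstration contains. On-policy data repairs this. We determine how many rounds of such data are needed. Suppose that some policy in a class $\Pi$ disagrees with the expert at most $M$ times per episode, and that there are $A$ actions. For fixed $M$ and small fixed error, we prove that a learner with $R\le M+1$ rounds needs $A^{\lfloor M/R\rfloor}\log|\Pi|$ episodes per round. The upper and lower bounds match up to a factor of order $\log A$. In particular, $M+1$ rounds need only $O(\log|\Pi|)$ episodes, whatever the horizon and action set, while $M$ rounds can need $|\Pi|^{\Omega(1)}$. The lower bound holds for all learners, even with known dynamics. We also give a necessary and sufficient condition on the number of rounds for matching the expert's long-run value in asymptotically realizable problems. It has a phase transition where the best student's error decays like $1/t$.

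## 1 Introduction

Analyses of on-policy imitation learning (IL) usually let the learner return to the expert as often as it likes. Practice is more frugal, because each return means deploying a policy, labeling its rollouts and retraining. Swamy et al. [2022] use nine rounds of DAgger on episodes of a thousand steps. In language model distillation, Hu et al. [2026] find that most of the gain from refreshing rollouts arrives within ten rounds.

Theory explains two extremes. If the student can represent the expert exactly, one batch of demonstrations gives horizon-free guarantees [Foster et al., 2024]. If the expert acts on a hidden context, the student can at best become accurate as the episode goes on. Swamy et al. [2022] call this *asymptotic realizability* and argue that interaction is then necessary and sufficient. Their upper bound, however, assumes that an on-policy game has been solved, and their lower bound exhibits one bad policy. Neither says how much interaction the best learner needs.

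We show that the answer is set by the number of mistakes that the best student makes. ***If the best student disagrees with the expert at most $M$ times per episode, then demonstrations followed by $M$ interactive rounds suffice to learn from $O(\log|\Pi|)$ episodes. With one round fewer, every learner can be forced to use exponentially more.***

The paper has three main results.

1. We give an $R$-round algorithm that uses $O(A^{\lfloor M/R\rfloor}\log|\Pi|)$ episodes per round, with no dependence on the horizon. The learned policy is never told when it has made a mistake.
2. We prove that this exponent is optimal for every $M$ and $R$. The lower bound allows known dynamics, noise injection and arbitrary hand-overs to the expert.
3. We characterize when the expert's long-run value can be matched. For a fixed action set, polynomially many episodes and error decaying like $t^{-\alpha}$, one round suffices if $\alpha\ge1$. If $\alpha<1$, the condition is $R\gg T^{1-\alpha}/\log T$, where $T$ is the horizon.

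We first place these results among earlier ones.

## 2 Related Work

Forward training [Ross and Bagnell, 2010] uses one round per timestep, and DAgger [Ross et al., 2011] uses one round per update of an online learner. Li and Zhang [2022] treat the number of rounds as a resource. They obtain average regret $\epsilon$ in $O(1/\epsilon)$ rounds, with problem-dependent factors suppressed. Theirs is the closest question to ours. To our knowledge, no earlier work gives a tight trade-off between rounds and samples in terms of the best student's mistakes.

Several papers separate interactive from offline IL: under per-state labeling costs [Li and Zhang, 2024], with noisy experts [Sriraman et al., 2026], and when only the expert's value function is realizable [Viano et al., 2026]. These compare no interaction with repeated interaction. We separate every number of rounds from the next.

With a privileged expert, Ortega et al. [2021] show that the student's actions must be treated as interventions. Vuorio et al. [2024] recover the interventional policy offline when each demonstration visits every state-action pair infinitely often. Poddar et al. [2026] alternate student roll-ins with expert continuations, lengthening the roll-in at each iteration. Our lower bound applies to all schemes of that kind.

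We borrow several tools. Handing control to the expert in mid-episode appears in Ross and Bagnell [2014], and noise injection in Laskey et al. [2017]. Our lotteries over policies are inspired by stable lotteries in committee selection [Cheng et al., 2020], which also combine symmetry with a minimax argument. We compute them by multiplicative weights [Freund and Schapire, 1997]. The layered lower bound is in the tradition of pointer chasing [Nisan and Wigderson, 1993].

## 3 The Cost of a Missing Round

We work in a contextual MDP with horizon $T$, countable state and context spaces, and $A$ actions. A context $c$ is drawn once per episode and may affect transitions and rewards. The expert's action, or *label*, is $y_t=\pi^E(s_t,c)$. A *policy* chooses $a_t$, possibly at random, from the history $h_t=(s_1,a_1,\dots,s_t)$. It sees neither the context nor the labels. Its error is

$$\ell(\pi)=\frac1T\sum_{t=1}^T \Pr_\pi(a_t\ne y_t).$$

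Let $J$ denote expected total reward, and suppose that changing one action changes the expert's $Q$-value by at most $H$. The performance difference lemma [Kakade and Langford, 2002] bounds the *average imitation gap* of Swamy et al. [2022]:

$$\mathrm{AIG}(\pi,T)=\frac{J(\pi^E)-J(\pi)}{T}\le H\,\ell(\pi).$$

We therefore state results for $\ell$. Our hard instances have $H=1$ and $\mathrm{AIG}=\ell$.

The learner knows a finite class $\Pi$ of deterministic policies, with $\ln|\Pi|\le d$ and $d\ge1$. An **$(R,n)$-learner** works in $R$ rounds. At the start of each round it chooses $n$ *collectors*, each of which controls one independent episode. A collector sees $h_t$ and $y_1,\dots,y_t$ before choosing $a_t$ by any rule. The labeled episodes are returned when the round ends. After round $R$, the learner outputs a policy, which need not belong to $\Pi$. A set of demonstrations counts as one round, with $a_t=y_t$.

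We say that $\pi\in\Pi$ makes a *mistake* at time $t$ if $\pi(h_t)\neq y_t$, whether or not $\pi$ is in control.

**Assumption 3.1 (Mistake Budget).** There is a $\pi^*\in\Pi$ that, whichever policy is in control, makes more than $M$ mistakes with probability at most $\gamma$.

Unless stated otherwise, $\gamma=0$. For example, suppose that the context lies in a finite set $\mathcal C$ and that each label can be inferred from the next state. The halving rule [Littlestone, 1988] then makes at most $\log_2|\mathcal C|$ mistakes.

The following problem shows why a mistake can cost a round.

**Problem 3.2 (Hidden Hazard Problem).** Fix integers $A\ge4$, $K\ge1$, $W\ge0$ and $L\ge2$ with $(W+1)L\le T$, and fix $\lambda\in(0,1]$. Action $0$ is the brake, and actions $1,\dots,A-1$ are ordinary. The first $(W+1)L$ steps form $W+1$ windows of length $L$.

- **Context.** Each window $w\le W$ contains one hazard step $c_w$, chosen uniformly and independently.
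- **State.** A road $x$ is drawn independently. It is $0$ with probability $1-\lambda$, and otherwise uniform on $[K]$. The state records $x$, all past actions, and the hazard steps of *completed* windows.
- **Key.** An unknown key assigns an ordinary action $\kappa(x,t,u)$ to each $x\in[K]$, $t\in[T]$ and *height* $u\in\{0,\dots,W\}$.
- **Heights.** On a road $x\geq1$, the first window has height $u_1=0$. Window $w\le W$ is a *hit* if $a_{c_w}=\kappa(x,c_w,u_w)$, and a *miss* otherwise. The next height is $u_w+1$ after a hit and $\max(u_w-1,0)$ after a miss.
- **Expert.** On a road $x\ge1$, the expert brakes at hazard steps and plays $\kappa(x,t,u_w)$ at the other steps of window $w$. On road $0$, and after the last window, it plays $1$.

The reward is $\mathbf 1[a_t=y_t]$. For each key, $\Pi$ contains the policy $\pi_\kappa$ that computes the heights from the history and plays $\kappa(x,t,u_w)$ throughout window $w$. It plays $1$ on road $0$ and after the last window.

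The dynamics do not depend on the key, and $\ln|\Pi|\le KT(W+1)\ln A$. The policy with the true key errs only at hazards, so it makes at most $W$ mistakes.

**Observation 1: A Round Reveals One More Height.** The expert always brakes, so demonstrations stay at height $0$. A student that has mastered height $0$ drives through the first hazard and arrives at height $1$, where it knows nothing. The next round teaches it height $1$, and so on.

**Observation 2: Skipping a Height Costs a Factor of About $A$.** At a hazard, the label hides the key. A collector at an unfamiliar height can climb only by guessing one action out of $A-1$.

**Observation 3: General Classes Are Harder.** Here, the student leaves its data only through mistakes that $\pi^*$ also makes. In general, many policies fit the data equally well and err in different places. Choosing one of them can spend a round without spending any of the budget of $\pi^*$. Moreover, the deployed student cannot tell when it has left its data.

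The next section deals with both difficulties.

## 4 A Voting Perspective on Covariate Shift

We postpone choosing a policy until the last round. Until then, we constrain all policies so that their rollouts can be covered by a single collector.

Fix $R\le M+1$ and $\epsilon\in(0,1)$, and set

$$m=\Big\lfloor\frac MR\Big\rfloor,\qquad \beta=\frac{\epsilon}{16R},\qquad \eta=\frac{\beta}{2(m+1)},\qquad z=\frac{4}{\beta^2}\Big(\frac4\eta\Big)^m,\qquad G=\Big\lceil\frac{4R}{\epsilon}\Big\rceil .$$

Cut the episode into at most $G$ *blocks* of length $\lceil T/G\rceil$, the last possibly shorter. An agent with *intention* $b$ plays action $a$ with probability

$$\nu(a\mid b)=(1-\rho)\mathbf 1[a=b]+\rho/A .$$

If $m\ge1$, set $\rho=\epsilon/4$ and $\Lambda=(A/\rho)^m$. If $m=0$, set $\rho=0$ and $\Lambda=1$. An intention $b_t$ is *wrong* if $b_t\ne y_t$.

### 4.1 Escorted Policies

A *lottery* is a distribution on $\Pi$ with full support. Given lotteries $q_1,\dots,q_{R-1}$, we divide each policy's episode into at most $R$ *phases*. In phase $r<R$, a vote weighted by $q_r$ may overrule the policy.

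**Definition 4.1 (Escort).** Along any history, define the following for all $\pi\in\Pi$ together, by recursion on $t$. Phase $1$ starts at time $1$. The *transcript* of $\pi$ at time $t$ lists its phase start times up to $t$ and its intentions $b_1,\dots,b_{t-1}$. Its *crowd* $U_t$ is the set of policies with the same transcript along this history.

If $\pi$ is in phase $r<R$, define

$$p_t(a)=\frac{q_r\{\pi'\in U_t:\pi'(h_t)=a\}}{q_r(U_t)},\qquad Z_t=\prod_{u<t\text{ in phase }r}\frac1{\bar p_u(b_u)} ,$$

where $\bar p_u$ is given by step 2 below.

1. The *default* action maximizes $p_t$, with ties broken in a fixed order. An action $a$ is *admissible* if it is the default, or if $p_t(a)\ge\eta$ and $Z_t\le z$.
2. Let $\phi_t$ fix each admissible action and send all others to the default. Let $\bar p_t$ be the law of $\phi_t(a)$ for $a\sim p_t$.
3. The intention is $b_t=\phi_t(\pi(h_t))$. If $b_t\ne\pi(h_t)$, then $\pi$ is *overruled*.
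4. The phase ends with the block that contains its $(m+1)$-th overrule.

In phase $R$, which lasts until the episode ends, $b_t=\pi(h_t)$. The *escort* $\tilde\pi$ is the policy that plays $a_t\sim\nu(\cdot\mid b_t)$.

An escort uses no labels. It counts overrules, which it can see, in place of mistakes, which it cannot.

### 4.2 Correct Policies Are Rarely Overruled

An overrule is *unjust* if $\pi(h_t)=y_t$. Phase $r$ *fails* if it contains an unjust overrule preceded by at most $m$ wrong intentions in that phase. Let $f_r(q,\pi)$ be the probability of this under $\tilde\pi$ when $q_r=q$. It also depends on the earlier lotteries, but not on the later ones.

**Proposition 4.2.** Let $r<R$.

(a) If phase $r$ contains at least $m+1$ overrules and does not fail, then $\pi$ makes at least $m+1$ mistakes in it.

(b) For every lottery $q$, we have $\mathbb E_{\pi\sim q}f_r(q,\pi)\le\beta$.

Part (b) concerns a policy drawn from the lottery itself. Since it holds for *every* lottery, multiplicative weights can turn it into a guarantee for the unknown $\pi^*$.

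### 4.3 One Collector Covers Every Escort

The **round-$r$ collector** first draws start times for phases $2,\dots,r$, uniformly among the valid schedules. In a valid schedule, each start time is the first step of a later block than the previous one, or is $\infty$. Once a start time is $\infty$, so are the rest.

In phases before $r$, the collector computes the crowd of its own transcript and draws $b_t\sim\bar p_t$. From phase $r$ on, or once its crowd is empty, it intends $b_t=y_t$. It always plays $a_t\sim\nu(\cdot\mid b_t)$. This uses only $q_1,\dots,q_{r-1}$.

**Proposition 4.3.** Fix $r\le R$, the lotteries and $\pi\in\Pi$. Let $\tau$ be a stopping time for the labeled history $(h_t,y_1,\dots,y_t)$. Suppose that whenever $\tau\le T$, the policy $\pi$ is in a phase at most $r$ at time $\tau$, with at most $m$ earlier wrong intentions in phase $r$. Then one episode of the round-$r$ collector gives an unbiased estimate of $\Pr_{\tilde\pi}(\tau\le T)$ with values in $[0,B]$, where

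$$B=(Gz/\eta)^{R-1}\Lambda .$$

The horizon does not appear in $B$. The number of actions appears only through $\Lambda$, which is paid once and does not compound across rounds.

## 5 A Round-Optimal Solution

### 5.1 The Algorithm

Let $g(\pi)$ be the probability under $\tilde\pi$ that $\pi$ makes more than $M$ mistakes in total, or more than $m$ in phase $R$. Proposition 4.3 estimates $f_r(q,\pi)$ in round $r$ and $g(\pi)$ in round $R$. In each case, $\tau$ is the first time that the event occurs.

In round $r$, run the round-$r$ collector for $n$ episodes. Then process these episodes in order, starting from the uniform lottery $q^1$.

- **If $r<R$,** let $X_i(\pi)$ be the estimate of $f_r(q^i,\pi)$ from episode $i$. Set $q^{i+1}(\pi)\propto q^i(\pi)\,2^{X_i(\pi)/B}$. Keep $q_r=q^I$ for a uniform $I\in[n]$.
- **If $r=R$,** let $X_i(\pi)$ be the estimate of $g(\pi)$. Set $q^{i+1}(\pi)\propto q^i(\pi)\,2^{-X_i(\pi)/B}$. Draw $\pi\sim q^I$ for a uniform $I\in[n]$, and output its escort.

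The early rounds give more voting weight to policies that are overruled unjustly. Only the last round selects for accuracy.

### 5.2 The Trade-off Between Rounds and Samples

Write $\pi_{\rm out}$ for a learner's output.

**Theorem 5.1 (Upper Bound).** Under Assumption 3.1, let $R\ge1$, $\epsilon\in(0,1)$ and

$$n\ \ge\ \Big(\frac{256(M+1)}{\epsilon}\Big)^{5M+1}A^{\lfloor M/R\rfloor}\,d .$$

The algorithm above, run for $\min(R,M+1)$ rounds, satisfies

$$\mathbb E\,\ell(\pi_{\rm out})\le \epsilon+2\gamma+\frac{3M}{T}.$$

For $M=0$, this is the familiar $d/\epsilon$ rate of realizable behavioral cloning. For $R=M+1$, no noise is injected, and the first round consists of ordinary demonstrations.

**Theorem 5.2 (Lower Bound).** Let $A\ge4$, $1\le R\le M+1$, $T\ge2(M+1)$ and $d\ge T(M+1)\ln A$. Let $k$ be an integer with $0\le k\le M/R$, and suppose that

$$n\le\frac{(A-2)^k\,d}{4(M+1)^3\,T\ln A}.$$

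There is a Hidden Hazard Problem with budget $M$ and $\ln|\Pi|\le d$ on which every $(R,n)$-learner has, for some key,

$$\mathbb E\,\mathrm{AIG}(\pi_{\rm out},T)=\mathbb E\,\ell(\pi_{\rm out})\ \ge\ \frac{M+1-Rk}{28(M+1)} .$$

The dynamics are known here, so unlimited use of a simulator does not help. This is consistent with the reward-matching guarantee of Swamy et al. [2022], which additionally assumes that some policy matches all of the candidate reward moments.

To compare the bounds, let $n^*(R)$ be the least $n$ with the following property. For every horizon and every class with $A$ actions and $\ln|\Pi|\le d$, some $(R,n)$-learner achieves $\mathbb E\,\ell\le\epsilon+3M/T$ on all problems with budget $M$.

**Corollary 5.3 (One Round per Mistake).** Fix $M$ and $0<\epsilon<1/(56(M+1))$. There are $c_1,c_2>0$, depending only on $M$ and $\epsilon$, such that

$$c_1\,\frac{A^{\lfloor M/R\rfloor}\,d}{\ln A}\ \le\ n^*(R)\ \le\ c_2\,A^{\lfloor M/R\rfloor}\,d$$

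for all $1\le R\le M+1$, $A\ge4$ and $d\ge168(M+1)^3\ln A$. In the worst case over action sets, $n^*(M+1)=O(d)$, whereas $n^*(R)\ge e^{\Omega(d)}$ for $R\le M$.

Thus a round with about $A^m d$ episodes pays for exactly $m+1$ mistakes. The exponent of $A$ is always an integer, so partial progress cannot be saved for the next round.

### 5.3 How Many Rounds Does Asymptotic Realizability Need?

The constant in Theorem 5.1 grows quickly with $M$. If we allow more rounds, a variant of Forward training removes this growth and needs only a bound on *expected* mistakes.

**Theorem 5.4 (Growing Budgets).** Suppose that, under every policy, some fixed $\pi^*\in\Pi$ makes at most $D$ mistakes in expectation after time $t_0$. Let $R\ge1$ and $m\ge0$ be integers, and let $\epsilon\in(0,1)$. There is a universal constant $C$ such that, if

$$n\ge C\,T^3\epsilon^{-2}(A/\epsilon)^m\big(d+\ln(2T/\epsilon)\big),$$

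then an $(R,n)$-learner that knows $D$ and $t_0$ achieves

$$\mathbb E\,\ell(\pi_{\rm out})\le2\epsilon+\frac{t_0+D}{T}+\frac{D}{R(m+1)} .$$

At fixed accuracy, $O(M)$ rounds therefore suffice with polynomially many episodes, uniformly in $M$ and $A$.

The theorem also covers stochastic experts that report their action probabilities. Add shared random bits to the state, and use them to sample the actions of the expert and of all policies. This can be done so that two distributions give different actions with probability at most twice their total variation distance [Kleinberg and Tardos, 2002].

We can now return to the long-horizon question. Fix a nonincreasing $\delta:\mathbb N\to[0,1]$ with $\delta(t)\to0$. A problem is *asymptotically realizable at rate $\delta$* if some $\pi^*\in\Pi$ has $\Pr(\pi^*(h_t)\ne y_t)\le\delta(t)$ for all $t$, under every policy. We call *asymptotic value equivalence (AVE) attainable* if some learners have worst-case expected error tending to $0$ on these problems as $T\to\infty$. For bounded $H$, this gives $\limsup\mathbb E\,\mathrm{AIG}\le0$.

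**Theorem 5.5 (Round Complexity of AVE).** Let $A\ge4$, $d\ge T^2\ln A$, $n\ge d^6$ and $R\ge1$ be any functions of $T$. AVE is attainable by $(R,n)$-learners if and only if

$$T\,\delta(\lceil\epsilon T\rceil)=o\big(R\,(1+\log_A n)\big)\qquad\text{for every }\epsilon\in(0,1).$$

For $\delta(t)=t^{-\alpha}$, fixed $A$ and polynomial $n$, this is the phase transition announced in the introduction. One round suffices when $\alpha\ge1$. When $\alpha<1$, it is necessary and sufficient that $R/(T^{1-\alpha}/\log T)\to\infty$. Asymptotic realizability alone therefore does not guarantee that $T^{0.99}$ rounds are enough.

All proofs are in Appendix A.

## 6 Conclusion

The interaction needed to imitate a privileged expert is governed by the best student's mistakes. Each mistake must be paid for with a new round or with blind exploration, and Corollary 5.3 gives the exchange rate.

The exact trade-off is a statistical result for fixed $M$ and $\epsilon$, and its algorithm enumerates $\Pi$. We leave open whether exactly $M+1$ rounds can suffice with a sample size polynomial in $M$, or with only a classification oracle.

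## A Proofs

We use two facts about Definition 4.1.

**(F1)** Every atom of $\bar p_t$ has mass at least $\eta$. If the default is the only admissible action, it has mass $1$. Otherwise, every other admissible action has mass at least $\eta$, and the default has at least as much.

**(F2)** Over any initial part of a phase $r<R$, including the whole phase, $\prod_u1/\bar p_u(b_u)\le z/\eta$. Each factor is at most $1/\eta$ by (F1), and all factors equal $1$ once the product exceeds $z$.

### Proof of Proposition 4.2

**Part (a).** If no overrule in the phase is unjust, then every overrule is a mistake of $\pi$, and we are done. Otherwise, consider the first unjust overrule. The phase does not fail, so at least $m+1$ wrong intentions precede it in the phase. At each of these, $\pi$ made a mistake, since otherwise that step would be an earlier unjust overrule.

**Part (b).** Draw $\pi\sim q$ and run $\tilde\pi$. Let $\mathcal F_t$ be generated by $c$, $h_t$ and the transcript at time $t$. This is a filtration, and $y_t$ is $\mathcal F_t$-measurable. Writing $\mathcal T$ for the transition kernel, the joint probability of $(\pi,c,h_t)$ is

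$$q(\pi)\Pr(c,s_1)\prod_{u<t}\nu(a_u\mid b_u)\,\mathcal T(s_{u+1}\mid s_u,a_u,c).$$

Apart from $q(\pi)$, this depends on $\pi$ only through its transcript. Given $\mathcal F_t$, the policy $\pi$ therefore has law $q(\cdot\mid U_t)$. In phase $r$, it follows that $\pi(h_t)$ has conditional law $p_t$ and $b_t$ has conditional law $\bar p_t$.

Let $N_t$ count the wrong intentions in phase $r$ before time $t$. Call step $t$ *live* if it is in phase $r$ and $N_t\le m$. This is an $\mathcal F_t$-measurable condition. A failure requires a live step at which $y_t$ is inadmissible and $\pi(h_t)=y_t$.

*Steps with $Z_t\le z$.* If $y_t$ is inadmissible, then $p_t(y_t)<\eta$, so the conditional probability of failure at this step is below $\eta$. The intention at such a step is certainly wrong, so there are at most $m+1$ such live steps. Their total contribution is at most $\eta(m+1)=\beta/2$.

*Steps with $Z_t>z$.* Put $\theta=\sqrt\eta/2$. Let $Y_1=1$. At each step of phase $r$, multiply $Y_t$ by $\bar p_t(b_t)^{-1/2}\theta^{\mathbf 1[b_t\ne y_t]}$ to obtain $Y_{t+1}$. At other steps, leave it unchanged. By (F1), the conditional mean of the multiplier is

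$$\sqrt{\bar p_t(y_t)}+\theta\sum_{b\ne y_t}\sqrt{\bar p_t(b)}\ \le\ \frac{1+\bar p_t(y_t)}2+\frac{\theta}{\sqrt\eta}\big(1-\bar p_t(y_t)\big)=1 .$$

Thus $Y$ is a nonnegative supermartingale. At a live step with $Z_t>z$, we have $Y_t=\sqrt{Z_t}\,\theta^{N_t}>\sqrt z\,\theta^m=2/\beta$. By the maximal inequality, such a step occurs with probability at most $\beta/2$. ∎

### Proof of Proposition 4.3

Along the collected labeled history, compute $\tau$ and the phases and intentions $b_u^\pi$ of $\pi$. If $\tau\le T$, say that the collector *matches* when both of the following hold.

- Its schedule consists of the phase start times of $\pi$ up to time $\tau$, followed by $\infty$ in all remaining places.
- Its intention equals $b_u^\pi$ at every $u<\tau$ in a phase before $r$.

Let $S\le G^{r-1}$ be the number of valid schedules. Set $X=0$ unless $\tau\le T$ and the collector matches. In that case, set

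$$X=S\prod_{\substack{u<\tau\\ \text{phase}<r}}\frac1{\bar p_u(b_u^\pi)}\ \prod_{\substack{u<\tau,\ \text{phase }r\\ b_u^\pi\ne y_u}}\frac{\nu(a_u\mid b_u^\pi)}{\nu(a_u\mid y_u)} .$$

The first product is at most $(z/\eta)^{r-1}$ by (F2). The second is empty if $m=0$. Otherwise it has at most $m$ factors, each at most $A/\rho$. Hence $0\le X\le B$.

Fix $c$ and a history $h_t$ on which $\tau=t$. Before phase $r$, a matching collector has the same transcript as $\pi$, and so it uses the same distributions $\bar p_u$. Let $P_0=\Pr(c,s_1)\prod_{u<t}\mathcal T(s_{u+1}\mid s_u,a_u,c)$. The probability that the collector produces $(c,h_t)$ and matches is

$$\frac{P_0}{S}\prod_{\substack{u<t\\\text{phase}<r}}\bar p_u(b_u^\pi)\,\nu(a_u\mid b_u^\pi)\prod_{\substack{u<t\\ \text{phase }r}}\nu(a_u\mid y_u).$$

Multiplying by $X$ gives $P_0\prod_{u<t}\nu(a_u\mid b_u^\pi)=\Pr_{\tilde\pi}(c,h_t)$. Summing over all such $t$, $c$ and $h_t$ gives $\mathbb EX=\Pr_{\tilde\pi}(\tau\le T)$. ∎

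### Proof of Theorem 5.1

We may assume $R\le M+1$, since $\lfloor M/R\rfloor=0$ for all $R\ge M+1$.

**Sample size.** Put $C_0=256(M+1)/\epsilon$. Since $R(m+1)\le2M+1$, each of $4/\eta$, $1/\beta$, $G$ and $4/\epsilon$ is at most $C_0$. Also, $z/\eta=(4/\eta)^{m+1}/\beta^2$. Therefore

$$B/\beta\le A^mC_0^{(m+4)(R-1)+m+1}=A^mC_0^{Rm+4R-3}\le A^mC_0^{5M+1},$$

and so $Bd/n\le\beta$.

**Multiplicative weights.** For $x\in[0,1]$, we have $2^x\le1+x$ and $2^{-x}\le1-x/2$. Compare the final unnormalized weight of $\pi^*$ with the total weight. The two updates give, respectively,

$$\sum_iX_i(\pi^*)\le2\sum_i\langle q^i,X_i\rangle+2Bd\qquad(r<R),\tag{1}$$

$$\sum_i\langle q^i,X_i\rangle\le2\sum_iX_i(\pi^*)+2Bd\qquad(r=R).\tag{2}$$

Given the earlier rounds, episode $i$ is independent of $q^i$, so $X_i$ is conditionally unbiased. Taking expectations in (1) and using Proposition 4.2(b),

$$\mathbb Ef_r(q_r,\pi^*)\le2\beta+2Bd/n\le4\beta\qquad(r<R).$$

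**The escort of $\pi^*$.** For fixed lotteries, this escort is a policy, so Assumption 3.1 applies to its rollouts. Suppose that $\pi^*$ makes at most $M$ mistakes and that no phase fails. If phase $R$ is reached, Proposition 4.2(a) shows that $\pi^*$ has already made at least $(R-1)(m+1)$ mistakes. Since $M\le R(m+1)-1$, it makes at most $m$ more. Hence

$$\mathbb Eg(\pi^*)\le\gamma+4(R-1)\beta .$$

By (2), the policy $\pi$ selected in the last round satisfies

$$\mathbb Eg(\pi)\le2\gamma+8(R-1)\beta+2\beta\le2\gamma+\epsilon/2 .$$

**The error of the output.** Every wrong intention is a mistake of $\pi$ or an overrule. Each phase before $R$ contains at most $m+\lceil T/G\rceil$ overrules. Outside the event that defines $g(\pi)$, the number of wrong intentions is therefore at most

$$M+(R-1)(m+1)+RT/G\le3M+\epsilon T/4 .$$

On that event, it is at most $T$. Noise changes each action with probability at most $\epsilon/4$. Adding these terms gives $\mathbb E\,\ell(\pi_{\rm out})\le\epsilon+2\gamma+3M/T$. ∎

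### A lower bound for the Hidden Hazard Problem

**Lemma A.1.** In Problem 3.2, let $k\ge0$ be an integer with $Rk\le W$ and $2nR(W+1)\le K(A-2)^k$. For a uniformly random key, every $(R,n)$-learner has

$$\mathbb E\,\ell(\pi_{\rm out})\ge\frac{\lambda L\,(W+1-Rk)}{14\,T}.$$

*Proof.* Fix a road $x\in[K]$.

**Training rarely climbs $k$ new heights in a round.** Let $E_r$ be the event that, for every $j\le r$, no round-$j$ episode on road $x$ reaches height $jk$. The event $E_0$ always holds. Let $\mathcal K_r$ be generated by

- all key entries except those on road $x$ with height at least $rk$;
- the learner's internal randomness;
- the roads, contexts and collector randomness of rounds $1,\dots,r$.

An episode consults no key entry at a height that it has not reached. By induction, $E_r\in\mathcal K_r$, and on $E_r$ the data of the first $r$ rounds are determined by $\mathcal K_r$. Given $\mathcal K_r$, the excluded entries are independent and uniform.

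Condition on $\mathcal K_{r-1}$ and suppose that $E_{r-1}$ holds. The round-$r$ collectors are now fixed. Consider one episode on road $x$, and put $v=(r-1)k$.

The height $u_w$ and the action $a_{c_w}$ are determined by the context, the collector's randomness and the key entries with time index below $c_w$. This is because the label at time $c_w$ is $0$. If $u_w\ge v$, the entry $\kappa(x,c_w,u_w)$ is still uniform given all this information. The conditional probability of a hit is then exactly $1/(A-1)$.

Let $\Phi_w=(A-2)^{\max(u_w-v,0)}$. If $u_w<v$, then $\Phi_{w+1}=\Phi_w=1$. If $u_w=v$, the expected increase is at most $1$. If $u_w>v$, the expected multiplier is

$$\frac{1}{A-1}(A-2)+\frac{A-2}{A-1}\cdot\frac1{A-2}=1 .$$

Stop when the height reaches $v+k$ or the last window begins. The stopped value has mean at most $W+1$. So the episode reaches height $rk$ with probability at most $(W+1)(A-2)^{-k}$. Each episode uses road $x$ with probability at most $1/K$. A union bound over episodes and rounds gives $\Pr(E_R)\ge1/2$.

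**The output must miss hazards or enter unknown heights.** Condition on $\mathcal K_R$ and suppose that $E_R$ holds. The output policy is now fixed. Run it on road $x$, and let $V_w$ count the steps of window $w$ with $a_t\ne\kappa(x,t,u_w)$. Put $V=\sum_{w\le W+1}\mathbb EV_w$.

For $w\le W$, the hazard $c_w$ is hidden until the window ends. It is therefore independent of the key, of $u_w$ and of the actions in that window. So the window is a miss with probability $\mathbb EV_w/L$. Writing $N_{\rm miss}$ for the number of misses,

$$\mathbb EN_{\rm miss}\le V/L .$$

Every step counted by some $V_w$ has $a_t\ne y_t$, unless it is the hazard step of a miss. The expected number of steps with $a_t\ne y_t$ is thus at least $V-V/L\ge V/2$.

Call window $w$ *high* if $u_w\ge Rk$, and let $N_{\rm high}$ count the high windows. The height $u_w$ depends on the key only through entries from earlier windows, and the policy sees no labels. In a high window, the relevant entries are therefore uniform and independent of the actions. Each differs from the action played with probability at least $(A-2)/(A-1)\ge2/3$. Hence

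$$\mathbb EN_{\rm high}\le\frac{3V}{2L}.$$

On every trajectory, $u_w\ge w-1-2N_{\rm miss}$. This gives $N_{\rm high}+2N_{\rm miss}\ge W+1-Rk$. Taking expectations, $7V/(2L)\ge W+1-Rk$. The expected number of steps with $a_t\ne y_t$ is therefore at least $L(W+1-Rk)/7$.

Finally, multiply by $\Pr(E_R)\ge1/2$, sum over the roads with weights $\lambda/K$, and divide by $T$. ∎

### Proof of Theorem 5.2

Take $W=M$, $\lambda=1$, $L=\lfloor T/(M+1)\rfloor$ and $K=\lfloor d/(T(M+1)\ln A)\rfloor$. Then $L\ge2$, $K\ge1$ and $\ln|\Pi|\le d$. Each floor is at least half of its argument. Since $R\le M+1$, the bound on $n$ gives $2nR(M+1)\le K(A-2)^k$. Lemma A.1 gives the claimed error for a random key, and hence for some key. ∎

### Proof of Corollary 5.3

The upper bound is Theorem 5.1. For the lower bound, apply Theorem 5.2 with $T=168(M+1)^2$ and $k=\lfloor M/R\rfloor$. The resulting error is at least $1/(28(M+1))$, which exceeds $\epsilon+3M/T$. It remains to note that $(A-2)^k\ge2^{-M}A^k$.

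For the last claim, let $d$ be large and take $A=\lfloor\exp(d/(168(M+1)^3))\rfloor$. If $R\le M$, then $k\ge1$, so $n^*(R)\ge c_1A=e^{\Omega(d)}$. ∎

### Proof of Theorem 5.4

In this proof, set

$$\rho=\epsilon,\qquad \Lambda=(A/\epsilon)^m,\qquad \xi=\frac{\epsilon}{8T},\qquad \zeta=\frac{D+3\xi T}{R(m+1)} .$$

**The learner.** The output plays a fixed action up to time $t_0$. At each later time it executes an intention $\pi_t(h_t)$ through $\nu$, where $\pi_t\in\Pi$. We choose the $\pi_t$ in order, with one *segment* of consecutive times per round.

Suppose that the current segment starts at time $s$. The collectors follow the policy built so far before time $s$, and intend $y_t$ from then on. Split their episodes into $T$ groups of size $\lfloor n/T\rfloor$.

For $t=s,s+1,\dots$, let $N_t$ count the times $u\in[s,t)$ with $\pi_u(h_u)\ne y_u$. Under the policy built up to time $t-1$, define

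$$e_t(\pi)=\Pr\big(N_t\le m,\ \pi(h_t)\ne y_t\big),\qquad v_t(\pi)=\Pr\big(N_t+\mathbf 1[\pi(h_t)\ne y_t]\le m\big).$$

Estimate both from group $t$, using the importance weight

$$\mathbf 1[N_t\le m]\prod_{s\le u<t}\frac{\nu(a_u\mid\pi_u(h_u))}{\nu(a_u\mid y_u)}\in[0,\Lambda].$$

Let $\pi_t$ minimize the estimate of $e_t$. *Close* the segment after time $t$ if the estimate of $v_t(\pi_t)$ is at most $1-\zeta-\xi$. If the rounds run out before time $T$, complete the policy arbitrarily.

**The estimates are accurate.** Given the earlier rounds, group $t$ is independent of all previous choices. Each summand lies in $[0,\Lambda]$ and has mean at most $1$, so its variance is at most $\Lambda$. By Bernstein's inequality, one estimate has error above $\xi$ with probability at most $2\exp(-\lfloor n/T\rfloor\xi^2/(3\Lambda))$. There are at most $2T|\Pi|$ estimates. For large enough $C$, all are within $\xi$ with probability at least $1-\epsilon/8$. Assume this from now on.

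**The rounds do not run out.** By the choice of $\pi_t$ and the hypothesis on $\pi^*$,

$$\sum_te_t(\pi_t)\le\sum_t\big(e_t(\pi^*)+2\xi\big)\le D+2\xi T,\tag{3}$$

where the sums range over all times processed. Over one segment, the sum of $e_t(\pi_t)$ equals $\mathbb E\min(N,m+1)$, where $N$ counts the wrong intentions in the segment. A closed segment has $\Pr(N\ge m+1)\ge\zeta$. So $R$ closed segments would contribute at least $R(m+1)\zeta=D+3\xi T$, contradicting (3).

**The error is small.** Every time $t$ in a segment has $\Pr(N_t>m)\le\zeta+2\xi$. This is trivial at the segment's first step. At later steps, it holds because the segment was not closed after $t-1$. Together with (3), this gives

$$\ell(\pi_{\rm out})\le\rho+\frac{t_0+D+2\xi T}{T}+\zeta+2\xi\le\epsilon+\frac{t_0+D}{T}+\frac{D}{R(m+1)}+\frac{7\epsilon}8 .$$

Inaccurate estimates add at most $\epsilon/8$ in expectation. ∎

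### Proof of Theorem 5.5

Write $\psi=1+\log_An$.

**Sufficiency.** Fix $\epsilon\in(0,1)$. Apply Theorem 5.4 with

$$t_0=\lceil\epsilon T\rceil,\qquad D=T\delta(t_0),\qquad m=\Big\lfloor\frac{\ln n}{2\ln(A/\epsilon)}\Big\rfloor .$$

We have $(A/\epsilon)^m\le\sqrt n$ and $\sqrt n\ge d^3\ge T^4d$. The sample condition therefore holds for large $T$. Since $\ln(A/\epsilon)\le(1+\ln(1/\epsilon))\ln A$, we also have $m+1\ge c_\epsilon\psi$ for some $c_\epsilon>0$.

The hypothesis now gives $D/(R(m+1))\to0$, and $D/T\to0$ because $\delta(t)\to0$. The optimal worst-case error thus has limit superior at most $3\epsilon$. This holds for every $\epsilon$, so it tends to $0$.

**Necessity.** Suppose that for some $\epsilon,\chi\in(0,1)$, we have $T\delta(\lceil\epsilon T\rceil)\ge\chi R\psi$ for infinitely many $T$. Along these horizons, $R\psi=o(T)$. Use Problem 3.2 with

$$k=\lceil4\log_An\rceil,\qquad K=1,\qquad W=2Rk-1,\qquad L=\Big\lfloor\frac{\epsilon T}{2Rk}\Big\rfloor,\qquad \lambda=\min\{1,L\,\delta(\lceil\epsilon T\rceil)\}.$$

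Here $1\le k\le4\psi$. For large $T$, it follows that $L\ge2$, $L\ge\epsilon T/(4Rk)$ and $\lambda\ge\epsilon\chi/16$. Also, $\ln|\Pi|\le T^2\ln A\le d$.

The policy with the true key errs only at times $t\le\epsilon T$. At each such time, it errs with probability at most $\lambda/L\le\delta(t)$. The problem is therefore asymptotically realizable at rate $\delta$.

Finally, $A-2\ge\sqrt A$ gives

$$(A-2)^k\ge n^2\ge2nT^2\ge2nR(W+1).$$

By Lemma A.1, every learner has, for some key,

$$\mathbb E\,\mathrm{AIG}(\pi_{\rm out},T)=\mathbb E\,\ell(\pi_{\rm out})\ge\frac{\lambda LRk}{14T}\ge\frac{\epsilon^2\chi}{896}.$$

This holds for infinitely many $T$, so AVE is not attainable. ∎
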